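# The Exact Range of Uniform Consistency for Diffusions with Power-Law Tails and Superlinear Volatility: A Lagged Regression Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far into the tails the coefficients of a scalar diffusion can be estimated from discrete data. The process is stationary, with an invariant density of order $|x|^{-1-\kappa}$ and a diffusion function of order $|x|^{2+p}$, where $\kappa>p>0$ and both functions are smooth on a logarithmic scale. It is observed $n$ times at interval $\Delta\to0$ over a span $T=n\Delta\to\infty$. Errors are measured relative to the growth orders of the coefficients. We prove that uniformly consistent estimation on $[-c_n,c_n]$ is possible over this class if and only if
$$c_n=o\big(\min\{T^{1/(\kappa-p)},\,(T/\Delta^3)^{1/(\kappa+2p)}\}\big).$$
This radius can be polynomially larger than the level at which Nadaraya-Watson drift estimators with nonnegative local weights break down. It can also be polynomially smaller than the largest observation. We attain it by local polynomial estimators that use the backward equation at a positive lag. If $\Delta(\log n)^2\to0$, suitably tuned versions attain the pointwise minimax rates simultaneously, up to logarithmic factors. For the drift this holds on the whole line. For the diffusion function it holds out to within a logarithmic factor of the radius, and on the whole line if $n\Delta^{\kappa/p}\ge1$.

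Keywords: Diffusion process; uniform convergence; heavy tails; discretization bias; minimax rate.

JEL codes: C14; C22; C58.

## 1 Introduction

In this paper, we ask on how large a set, and how accurately, the coefficients of
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t\tag{1}$$
can be recovered from $X_\Delta,\dots,X_{n\Delta}$. The usual tools are Nadaraya-Watson (NW) estimators (Florens-Zmirou, 1993; Bandi and Phillips, 2003). Kanaya (2015) inserts a damping function $B>0$ into them. For the drift, this gives
$$\tilde\mu(x):=\frac{\sum_{j<n}K_h(X_{j\Delta}-x)B(X_{j\Delta})[X_{(j+1)\Delta}-X_{j\Delta}]}{\Delta\sum_{j\le n}K_h(X_{j\Delta}-x)B(X_{j\Delta})}.\tag{2}$$

His aim is uniform convergence on the whole line when moments may be infinite and $\sigma^2(x)=O(|x|^{2+p})$. The superlinear case $p>0$ arises in short-rate models and in volatility-induced stationarity (Chan et al., 1992; Conley et al., 1997). However, $B$ must decay faster than every power, so the resulting bounds on the coefficients are informative only for $|x|\le n^{o(1)}$. This leaves open how much the data actually reveal about the tails.

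We answer this question for smooth models whose invariant density and diffusion function have orders $|x|^{-1-\kappa}$ and $|x|^{2+p}$, with $\kappa>p>0$. At level $x$, such a process moves by a fixed percentage in a time of order $|x|^{-p}$. Hence, however small $\Delta$ is, the data are of low frequency beyond $\Delta^{-1/p}$. The expected number of observations there is of order $N_0:=n\Delta^{\kappa/p}$. When $N_0\to\infty$, three radii separate:
$$\Delta^{-1/p}\ \ll\ \Delta^{-1/p}N_0^{1/(\kappa+2p)}\ \ll\ \Delta^{-1/p}N_0^{1/\kappa}.\tag{3}$$

- Beyond the first radius, (2) with nonnegative local weights fails over the class whatever $B$ is, provided $\Delta\log n\to0$ (Proposition 1).
- The second radius is the exact limit of uniformly consistent estimation, in relative error and by any method (Theorem 4).
- Observations remain plentiful up to the third radius, but beyond the second they no longer determine either coefficient consistently.

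We also find the minimax rate as a function of $x$, up to logarithms (Theorems 3 and 5).

Our device is a *lagged regression*. Let $Y:=\operatorname{arsinh}X$ have generator $v\partial^2+b\partial$ and invariant density $m$, and put $u_t(y):=E[Y_t\mid Y_0=y]$. For every $t>0$,
$$\partial_tu_t=vu_t''+bu_t',\qquad m(y)v(y)u_t'(y)=\tfrac12\,\partial_tE\big[|Y_t-Y_0|;\ y\text{ lies between }Y_0\text{ and }Y_t\big].\tag{4}$$
NW estimators correspond to time derivatives at $t=0$, which the data cannot resolve in the far tails. At a positive lag, the functions involved are analytic in $t$, and a central difference has an exponentially small relative bias at every level. The price is that we must estimate the slope $u_t'$, which is of order $|x|^{-p}/t$ in the far tails. Our lower bound shows that this price is unavoidable.

Several ingredients have predecessors. The second identity in (4) is related to the cross restriction of Aït-Sahalia (1996), the moment conditions of Hansen and Scheinkman (1995), and the eigenfunction formula of Hansen, Scheinkman and Touzi (1998). Stanton (1997) and Fan and Zhang (2003) use higher-order differences at lag zero. Perturbing a diffusion while fixing its invariant density is the lower-bound idea of Gobet, Hoffmann and Reiß (2004). What is new is the regime in which the local time scale is much shorter than $\Delta$.

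In related studies, Hoffmann (1999) obtains minimax rates on compact sets from high-frequency data. Gobet et al. (2004) do so for reflected diffusions at a fixed $\Delta$, and Chorowski (2018) gives a volatility estimator for reflected diffusions that is optimal in both regimes. On unbounded state spaces, Aït-Sahalia and Park (2016) and Bu, Kim and Wang (2023) require $\Delta$ to be small relative to the growth of the coefficients along the path. Ella-Mintsa (2026) treats unbounded diffusion functions under a dissipativity condition. To our knowledge, neither the middle radius in (3) nor the rates beyond $\Delta^{-1/p}$ have appeared before.

Section 2 describes the model, and Section 3 studies $u_t$. Section 4 defines the estimators and gives pointwise upper and lower bounds. Section 5 contains the uniform results. All proofs are in the Appendix.

We write $\langle x\rangle:=(1+x^2)^{1/2}$. Positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, they depend only on the parameters $(p,\kappa,s,M)$ introduced below, as do the constants implicit in $\asymp$.

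## 2 Framework

Fix $\kappa>p>0$, an integer $s\ge2$, and $M>0$. Throughout, $x=\sinh y$. Let $\Theta$ be the class of models (1) satisfying the following conditions.

**A1.** There are a probability density $f$ and functions $\gamma_1,\gamma_2\in C^s(\mathbb R)$, whose derivatives of orders $0,\dots,s$ are bounded in absolute value by $M$, such that
$$f(x)=\langle x\rangle^{-1-\kappa}e^{\gamma_1(y)},\qquad\sigma^2(x)=\langle x\rangle^{2+p}e^{\gamma_2(y)},\qquad\mu=(\sigma^2f)'/(2f).$$

**A2.** $X_0$ has density $f$.

The formula for $\mu$ says that $f$ is the invariant density, so the process is stationary and reversible. Non-explosion requires $\kappa\ge p$, and we exclude only the borderline case. Moments of order $\kappa$ and higher are infinite, and $\kappa$ may be arbitrarily small when $p$ is. An example with $(p,\kappa)=(1,2)$ is $dX_t=-X_t\,dt+\langle X_t\rangle^{3/2}dW_t$.

Under (A1), $\mu(x)=O(\langle x\rangle^{1+p})$. For any estimators, we measure errors by
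$$\mathcal L_\mu(x):=\frac{|\hat\mu(x)-\mu(x)|}{\langle x\rangle^{1+p}},\qquad\mathcal L_\sigma(x):=\frac{|\hat\sigma^2(x)-\sigma^2(x)|}{\langle x\rangle^{2+p}}.$$

The generator of $Y$ is $L\phi=v\phi''+b\phi'=(a\phi')'/m$, where
$$m=(\cosh y)^{-\kappa}e^{\gamma_1},\qquad v=\tfrac12(\cosh y)^pe^{\gamma_2},\qquad a:=vm.$$
We denote its semigroup by $P_t$. By Itô's formula,
$$\sigma^2(x)=2v(y)\cosh^2y,\qquad\mu(x)=b(y)\cosh y+v(y)\sinh y.\tag{5}$$

**Asymptotic Scheme:** We observe $X_\Delta,\dots,X_{n\Delta}$ with $\Delta\le1$. Limits are taken with $\Delta\to0$ and $T:=n\Delta\to\infty$. No relation between their speeds is assumed unless stated. Put $\rho(y):=\langle x\rangle^{-p/2}$ and
$$\lambda:=\rho^2/\Delta,\qquad N:=n\langle x\rangle^{-\k\!appa}\Big|_{\ }\ \text{that is,}\ N:=n\langle x\rangle^{-\kappa},\qquad N_1:=N/\lambda,\qquad N_2:=N\min(\lambda,\lambda^2).$$
Here $\lambda$ is the local time scale in units of $\Delta$, and $N$ is the order of the expected number of observations at level $x$. The quantity $N_1$ measures the number of separate visits of the path to that level, and $N_2$ is the effective sample size for the slope $u_t'$. Note that
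$$\min(N,N_1,N_2)=\min(N_1,N_2)=\min(N_1,N\lambda^2).$$

## 3 Regularity of Lagged Conditional Means

For a given lag $t$, write $\bar\rho:=\rho+\sqrt t$, $D_t:=\partial_tu_t$ and $R_t:=vu_t'$. For an integer $\nu\ge2$, the central difference weights are $c_0:=0$ and
$$c_l:=\frac{(-1)^{l+1}(\nu!)^2}{l\,(\nu-l)!\,(\nu+l)!},\qquad1\le|l|\le\nu.$$
They satisfy $|c_l|\le1$ and $\sum_lc_l=0$. With $t_l:=t+l\Delta$, define
$$\xi(y):=\frac1{2\Delta}\sum_lc_l\,|Y_{t_l}-Y_0|\,\mathbf 1\{y\text{ lies between }Y_0\text{ and }Y_{t_l}\}.$$

**Theorem 1.** *There is $t_*=t_*(p,\kappa,s,M)\in(0,1/4]$ such that the following bounds hold on $\mathbb R$, for every model in $\Theta$ and every $t\le t_*$.*

*(i) We have $u_t'\ge c\rho^2/\bar\rho^2$, and $|u_t^{(j)}|\le C\rho^2/\bar\rho^2$ for $1\le j\le s+1$.*

*(ii) If $t=\nu^2\Delta$, then*
$$\Big|\Delta^{-1}\sum_lc_lu_{t_l}-D_t\Big|+\Big|\frac{E\xi}{m}-R_t\Big|\le Ce^{-\nu}\bar\rho^{-2}.$$

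By (i), $R_t\asymp\bar\rho^{-2}$. Moreover, the derivatives of $R_t$ of orders $0,\dots,s$ and those of $D_t=Lu_t$ of orders $0,\dots,s-1$ are $O(\bar\rho^{-2})$. Thus (ii) bounds the *relative* discretization bias uniformly over the line, with no damping and no restriction on $T$.

Theorem 1 takes the place of the modulus of continuity over $[0,\infty)$ in Kanaya (2015, Theorem 6), which we do not use. That statement cannot hold literally, since Brownian increments over disjoint intervals of a fixed length are i.i.d. normal and hence unbounded.

## 4 General Convergence Results

**The Estimators:** Fix $y_0$, a bandwidth $h\le1$, and the lag $t=\nu^2\Delta$. Let $\mathbf g(y)$ be the vector with entries $((y-y_0)/h)^i\mathbf 1\{|y-y_0|\le h\}$, $0\le i\le s$, and let $\mathbf e_0,\dots,\mathbf e_s$ be the unit vectors. Sums over $j$ run from $1$ to $n':=n-2\nu^2$. Put $\mathbf S:=\sum_j\mathbf g(Y_{j\Delta})\mathbf g(Y_{j\Delta})^\top$, and let $\xi_j$ be $\xi$ shifted in time by $j\Delta$. We estimate $u_t'$, $u_t''$, $D_t$ and $R_t$ at $y_0$ by
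$$\hat u_i:=i!\,h^{-i}\,\mathbf e_i^\top\mathbf S^{-1}\sum_j\mathbf g(Y_{j\Delta})Y_{j\Delta+t}\qquad(i=1,2),$$
$$\hat D:=\mathbf e_0^\top\mathbf S^{-1}\sum_j\mathbf g(Y_{j\Delta})\sum_l\frac{c_l}{\Delta}Y_{j\Delta+t_l},\qquad\hat R:=\mathbf e_0^\top\mathbf S^{-1}\sum_j\int\mathbf g(y)\xi_j(y)\,dy.$$
We then set
$$\hat v:=\hat R/\hat u_1,\qquad\hat b:=(\hat D-\hat v\hat u_2)/\hat u_1,\tag{6}$$
and obtain $\hat\sigma^2$ and $\hat\mu$ from (5). Undefined quantities are set to zero. These formulas involve neither $p$ nor $\kappa$.

**Theorem 2.** *There are $C,c$ with the following property. Let $\nu^2\Delta\le t_*$ and $w\ge\nu$, and define at $x_0=\sinh y_0$*
$$\epsilon_\sigma:=h^s+e^{-\nu}+w^C\{(Nh)^{-1/2}+(N_2h^3)^{-1/2}\},$$
$$\epsilon_\mu:=h^{s-1}+e^{-\nu}+w^C\{(N_1h)^{-1/2}+(N_2h^5)^{-1/2}\}.$$
*Suppose that $N_1\ge w^C$ and $\epsilon_\sigma\le c$. Then, for every model in $\Theta$, with probability at least $1-Ce^{-w}$,*
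$$\mathcal L_\sigma(x_0)\le C\epsilon_\sigma\quad\text{and}\quad\mathcal L_\mu(x_0)\le C\epsilon_\mu.$$

Balancing these terms leads to the rates
$$r_\sigma(x):=\min\Big\{1,\ N^{-\frac s{2s+1}}+N_2^{-\frac s{2s+3}}\Big\},\qquad r_\mu(x):=\min\Big\{1,\ N_1^{-\frac{s-1}{2s-1}}+N_2^{-\frac{s-1}{2s+3}}\Big\}.\tag{7}$$
No estimator improves on them at any point.

**Theorem 3.** *There is $M_0=M_0(p,\kappa,s)$ such that the following holds for $M\ge M_0$. For all $n$, all $\Delta\le1$, all $x\in\mathbb R$ and all estimators,*
$$\sup_\Theta\Pr\{\mathcal L_\sigma(x)\ge c\,r_\sigma(x)\}\ge c,\qquad\sup_\Theta\Pr\{\mathcal L_\mu(x)\ge c\,r_\mu(x)\}\ge c.$$
*If $|x|\ge\sinh2$, then also $\sup_\Theta\Pr\{\mathcal L_\sigma(x)\ge c\}\ge c\,e^{-CN_1(x)}$.*

## 5 Uniform Convergence of Lagged Regression Estimators

We compute (6) on a grid $y_0\in\eta\mathbb Z$ with $\eta\le1$. At other points we use the values of $\hat v$ and $\hat b$ at the nearest grid point. Define
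$$x_n^*:=\min\{T^{1/(\kappa-p)},\ (T/\Delta^3)^{1/(\kappa+2p)}\}.$$
When $N_0\ge1$, the second term is the minimum, and it equals the middle radius in (3).

**Theorem 4** (Range of Uniform Consistency). *Let $\Delta\to0$, $T\to\infty$ and $c_n\ge1$.*

*(i) If $c_n/x_n^*\to0$, there are sequences $\nu\to\infty$ and $h,\eta\to0$, not depending on $x$, for which*
$$\sup_{|x|\le c_n}\{\mathcal L_\mu(x)+\mathcal L_\sigma(x)\}\to0$$
*in probability, uniformly over $\Theta$.*

*(ii) If $M\ge M_0$ and $c_n/x_n^*\not\to0$, there is $\varepsilon>0$ such that every sequence of estimators satisfies*
$$\limsup_n\ \sup_\Theta\Pr\Big\{\sup_{|x|\le c_n}\mathcal L_\mu(x)\ge\varepsilon\Big\}\ge\varepsilon.$$
*The same holds for $\mathcal L_\sigma$.*

For the rates, take $\nu=\lceil\log n\rceil$ and $\eta=1/n$. At each grid point, use $h=r_\sigma^{1/s}$ for $\hat\sigma^2$ and $h=r_\mu^{1/(s-1)}$ for $\hat\mu$. Set both estimators to zero outside $I_n:=\{x:\langle x\rangle\le x_n^*(\log n)^{-C_1}\}$, where $C_1$ is a sufficiently large constant.

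**Theorem 5** (Uniform Rates). *Suppose that $\Delta(\log n)^2\to0$. With probability tending to one, uniformly over $\Theta$,*
$$\sup_{x\in\mathbb R}\frac{\mathcal L_\mu(x)}{r_\mu(x)}\le(\log n)^C\qquad\text{and}\qquad\sup_{x\in I_n}\frac{\mathcal L_\sigma(x)}{r_\sigma(x)}\le(\log n)^C.$$
*If $N_0\ge1$, then $I_n$ may be replaced by $\mathbb R$ in the second bound.*

**Weighted Uniform Rates:** Suppose that $M\ge M_0$ and $\Delta(\log n)^2\to0$. Theorems 3 and 5 then give the minimax rate for $\sup_xB(x)|\hat\mu(x)-\mu(x)|$ for every weight $B\ge0$. Up to logarithms it is $\sup_xB(x)\langle x\rangle^{1+p}r_\mu(x)$, and one estimator attains it for all $B$. The analogous statement holds for $\sigma^2$ when $N_0\ge1$.

At a fixed $x$, the first terms in (7) are the high-frequency rates of Hoffmann (1999), and the second terms have the exponents of Gobet et al. (2004). Beyond $\Delta^{-1/p}$, the second terms dominate, with $N_2=T\Delta^{-3}\langle x\rangle^{-\kappa-2p}$.

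**Limits of Damping:** Reweighting one-step increments cannot reach this region.

**Proposition 1.** *Suppose that $\Delta\log n\to0$ and $x_n\Delta^{1/p}\to\infty$. With probability tending to one, uniformly over $\Theta$, every estimator (2) whose weights are nonnegative and vanish for $X_{j\Delta}\notin[x_n/2,2x_n]$ satisfies*
$$\tilde\mu(x_n)\ge-2x_n/\Delta=-o(x_n^{1+p}).$$

Such estimators are therefore inconsistent whenever $\mu(x_n)\le-cx_n^{1+p}$. This occurs for constant $\gamma_1,\gamma_2$ if $\kappa>1+p$. For any $\kappa>p$ and large $M$, it occurs after adding a bump with a steep negative slope to $\gamma_1$.

As an illustration, let $(p,\kappa)=(1,2)$ and $\Delta=T^{-1/3}$. The three radii in (3) are then $T^{1/3}$, $T^{1/2}$ and $T^{2/3}$.

## 6 Concluding Remark

For the class $\Theta$, discretization bias is a limitation of one-step estimators. The limitation of the data lies farther out, where later observations retain too little memory of the current level or where the path no longer visits.

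Some questions remain. Theorem 5 loses logarithmic factors, and its tuning depends on the parameters of the class. Our upper bounds require $\Delta\to0$, whereas Theorem 3 also holds for fixed $\Delta$. The case $p\le0$, in which the local time scale does not shrink in the tails, is not treated.

## 7 Appendix

### 7.1 Proofs of Regularity Results

Put $\delta:=2\kappa/p>2$. Then
$$m\asymp\rho^\delta,\qquad v\asymp\rho^{-2},\qquad a\asymp\rho^{\delta-2},\qquad\rho(y)\asymp e^{-p|y|/2}.$$
Since $\Theta$ is invariant under reflection, we take $y\ge0$ when convenient. Write $\|\phi\|^2:=\int\phi^2m$ and $\mathcal E(\phi):=\int a\phi'^2$.

We use two standard facts. First, $P_t$ preserves monotone functions, since two scalar diffusions can be coupled once they meet. Second, for $\phi$ in the domain of $L$,
$$a\phi'(y)=\int_{-\infty}^y(L\phi)m=-\int_y^\infty(L\phi)m.\tag{8}$$

**Heat Kernel Bounds:** Let $\zeta(y)$ be the multiple of $\int_0^y\rho$ that increases from $-\pi/2$ to $\pi/2$, and put $d=d(y,z):=|\zeta(y)-\zeta(z)|$. Then $\cos\zeta\asymp\rho$ and $|\rho(y)-\rho(z)|\le Cd$. Hence
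$$\bar\rho(y)\le\bar\rho(z)(1+Cd/\sqrt t).\tag{9}$$

Since $a\to0$ at $\pm\infty$, a cutoff shows that $d$-Lipschitz functions lie in the domain of $\mathcal E$. In the coordinate $\zeta$, the form is thus regular and strongly local on the closed interval. Its coefficient is $v\zeta'^2\asymp1$, and its reference density is comparable to $\cos^{\delta-1}\zeta$.

For $t\le1$, the $d$-ball of radius $\sqrt t$ about $y$ has mass $V_t(y)\asymp\sqrt t\,\bar\rho(y)^{\delta-1}$, so the measure is doubling. The Poincaré inequality also holds on all balls. Indeed, for a unimodal weight $\varpi$ on an interval $I$, the Cauchy-Schwarz inequality gives
$$\inf_k\int_I(\phi-k)^2\varpi\le|I|\int_I\phi'(z)^2\min\Big\{\int_{I\cap(-\infty,z)}\varpi,\int_{I\cap(z,\infty)}\varpi\Big\}dz\le|I|^2\int_I\phi'^2\varpi.$$

Under doubling and the Poincaré inequality, Sturm (1995, Corollary 2.7; 1996) bounds the symmetric transition density $q_t$ with respect to $m(z)dz$ as follows:
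$$|\partial_t^jq_t(y,z)|\le C_jt^{-j}\Gamma_t(y,z),\qquad\Gamma_t(y,z):=V_t(y)^{-1}e^{-d^2/(C_0t)},\qquad t\le1.\tag{10}$$
Here $C_0$ may be any number exceeding $4\sup v\zeta'^2$ by a fixed margin. The constants $C_j$ depend on $j$ and that margin, and are uniform over $\Theta$. By doubling, $\int(1+d/\sqrt t)^\alpha\Gamma_t(y,z)m(z)dz\le(C\alpha)^{\alpha/2}$ for $\alpha\ge1$.

Let $y_t>0$ solve $\rho(y_t)=\sqrt t$, and let $\bar y$ be the point of $[-y_t,y_t]$ nearest to $y$. We take $t_*$ so small that $y_t\ge1$ for $t\le2t_*$.

**Lemma 1.** *For $t\le2t_*$ and $\alpha\ge1$, with integrals taken against $\Gamma_t(y,z)m(z)dz$,*
$$\Big(\int|z-\bar y|^\alpha\Big)^{1/\alpha}\le C\alpha^2\frac{\sqrt t}{\bar\rho(y)},\qquad\Big(\int|z-y|^\alpha\Big)^{1/\alpha}\le C\alpha^2\log\Big(1+\frac{\sqrt t}{\rho(y)}\Big).$$

*Proof.* On $[-y_t,y_t]$ we have $1\le2\rho/\bar\rho$. By (9), therefore,
$$|\bar z-\bar y|\le C\,\frac d{\bar\rho(y)}\Big(1+\frac d{\sqrt t}\Big).$$
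This term contributes at most $C\alpha\sqrt t/\bar\rho(y)$.

If $|z|>y_t$, then $V_t(z)\asymp m(y_t)$ and $\bar\rho(y)\le C(d+\sqrt t)$. Doubling gives $\Gamma_t(y,z)\le Cm(y_t)^{-1}e^{-c\bar\rho(y)^2/t}$. Thus $|z-\bar z|$ contributes at most
$$C\alpha\,e^{-c\bar\rho(y)^2/(\alpha t)}\le C\alpha^{3/2}\sqrt t/\bar\rho(y).$$
This proves the first bound. The second follows because $|y-\bar y|$ and $\sqrt t/\bar\rho(y)$ are both at most $C\log(1+\sqrt t/\rho(y))$. □

*Proof of Theorem 1.* **A gradient comparison.** Let $\Pi$ be the distribution function of $m$, and define $\psi$ by $a\psi'=\Pi(1-\Pi)$. Then $\psi'\asymp\rho^2$ and $L\psi=1-2\Pi$. By (8), $a(P_t\psi)'\le\min(\Pi,1-\Pi)\le2a\psi'$. Applying monotonicity to $\psi\pm\phi$ gives
$$|\phi'|\le\psi'\quad\Longrightarrow\quad|(P_t\phi)'|\le2\psi'.\tag{11}$$

**The lower bound in (i).** Let $0\le y_1\le y_0$. Define $\phi$ by $\phi'=\chi(\cdot-y_1)\psi'$, where $\chi$ is smooth and increases from $0$ to $1$ on $[-1,0]$. Direct differentiation gives
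$$|(L\phi)'|\le C(m+\mathbf 1_{[y_1-1,y_1]})\le C\rho(y_1)^{-2}\psi'.$$
From $P_t\phi=\phi+\int_0^tP_rL\phi\,dr$ and (11),
$$(P_t\phi)'(y_0)\ge\{1-C't/\rho(y_1)^2\}\psi'(y_0).$$
Choose the largest $y_1\in[0,y_0]$ with $\rho(y_1)^2\ge2C't$, which exists if $t_*$ is small. Then $\rho(y_1)\asymp\bar\rho(y_0)$. The function $y\mapsto C\rho(y_1)^2y-\phi(y)$ is increasing, so monotonicity gives $u_t'(y_0)\ge c\rho(y_0)^2/\bar\rho(y_0)^2$.

**The upper bounds in (i).** We claim that
$$|L^iu_t|\le C\rho^{2-2i}\bar\rho^{-2}\quad(2\le2i\le s+1),\qquad|(L^iu_t)'|\le C\rho^{2-2i}\bar\rho^{-2}\quad(0\le2i\le s).\tag{12}$$
This suffices by induction on the order. Indeed, $v^{-i}L^iu_t$ and $v^{-i}(L^iu_t)'$ equal $u_t^{(2i)}$ and $u_t^{(2i+1)}$, plus bounded multiples of derivatives of lower positive order.

For $i\ge1$, we have $\int\partial_t^iq_t(y,z)m(z)dz=0$. Lemma 1 and (10) therefore give $|L^iu_t|\le Ct^{-i}$ everywhere. By (8), $|(L^iu_t)'|\le C\rho^2t^{-i-1}$ for $i\ge0$. This proves (12) where $\rho\le\sqrt t$.

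Now let $\rho_0:=\rho(y_0)>\sqrt t$. Write $y-y_0=\phi_1+\phi_2$, where $\phi_1$ is a smooth cutoff of $y-y_0$ supported in $|y-y_0|\le3$, and $\phi_2=0$ for $|y-y_0|\le2$.

For the orders in (12), $L^i\phi_1$ and $(L^i\phi_1)'$ are $O(\rho_0^{-2i})$ and supported in $|y-y_0|\le3$. Contractivity and (11) give the same bounds for $L^iP_t\phi_1=P_tL^i\phi_1$ and its derivative at $y_0$.

For $|y-y_0|\le1$, we have $|\phi_2(z)|\le C|z-y|^{2i+1}$. Hence Lemma 1 gives $|L^iP_t\phi_2(y)|\le C\rho_0^{-2i}$ for every fixed $i\ge0$. The derivatives are then bounded by the elementary inequality
$$|\phi'(y_0)|\le C\sup_{|y-y_0|\le1}(|\phi|+\rho_0^2|L\phi|),$$
which follows from the mean value theorem and $(a\phi')'=mL\phi$. This proves (12).

**Part (ii).** By (9) and (10), for $\tau\le t$ the operator $LP_\tau$ has norm at most $C/\tau$ for the weighted norm $\sup\bar\rho^2|\phi|$. For $r\in[t/2,3t/2]$, it follows from (i) that
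$$|\partial_r^{j+1}u_r|=|(LP_{r/(2j)})^jLu_{r/2}|\le C(Cj/t)^j\bar\rho^{-2}.$$
The central difference is the derivative of the Lagrange interpolant at its middle node. Its error is therefore at most
$$\frac{(\nu!)^2\Delta^{2\nu}}{(2\nu+1)!}\sup_r|\partial_r^{2\nu+1}u_r|\le C(C/\nu)^{2\nu}\bar\rho^{-2}\le Ce^{-\nu}\bar\rho^{-2}.$$

Next, reversibility gives
$$\tfrac12E\big[|Y_r-Y_0|;\ y\text{ lies between }Y_0\text{ and }Y_r\big]=\int_y^\infty(z-u_r(z))m(z)dz.$$
Together with (8), this proves the second identity in (4), and it shows that
$$E\xi(y)-mR_t(y)=-\int_y^\infty\Big(\Delta^{-1}\sum_lc_lu_{t_l}-D_t\Big)m.$$
Since $\kappa>p$, we have $\int_y^\infty\bar\rho^{-2}m\le C\bar\rho(y)^{-2}m(y)$ for $y\ge0$. This completes the proof. □

### 7.2 Proof of the Upper Bound: Theorem 2

Part (ii) of the next lemma is a version of the spectral method for Markov chains (see Lezaud, 1998).

**Lemma 2.** *(i) For $\phi$ in the domain of $\mathcal E$,*
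$$\tfrac12\|\phi\|^2-C\mathcal E(\phi)/a(y)\le\phi(y)^2\le2\|\phi\|^2+C\mathcal E(\phi)/a(y).$$

*(ii) Let $H\ge0$ be bounded, and suppose that $\int H\phi^2m\le\Lambda(\|\phi\|^2+\tau\mathcal E(\phi))$ for all $d$-Lipschitz $\phi$. Then $E\prod_{j=1}^kH(Y_{j\tau})\le\Lambda^k$.*

*Proof.* We have $(\phi(y)-\phi(0))^2\le\mathcal E(\phi)|\int_0^y1/a|\le C\mathcal E(\phi)/a(y)$. Also $\int m/a\le C$ and $a\le C$. With $\bar\phi:=\int\phi m$, it follows that $(\phi(y)-\bar\phi)^2\le C\mathcal E(\phi)/a(y)$ and $\|\phi-\bar\phi\|^2\le C\mathcal E(\phi)$. This gives (i).

For (ii), the operator inequality $P_\tau\le(1-\tau L)^{-1}$ gives
$$\|H^{1/2}P_\tau H^{1/2}\|\le\|(1-\tau L)^{-1/2}H(1-\tau L)^{-1/2}\|\le\Lambda.$$
The expectation equals $\int H^{1/2}(H^{1/2}P_\tau H^{1/2})^{k-1}H^{1/2}\,m$. Taking $\phi=1$ shows that $\|H^{1/2}\|^2\le\Lambda$, and the claim follows. □

*Proof of Theorem 2.* A subscript $0$ on $m$, $a$, $\rho$ or $\bar\rho$ denotes evaluation at $y_0$. Thus $nm_0\asymp N$ and $Ta_0\asymp N_1$. We write $A\lesssim A'$ for $A\le w^CA'$; in particular, $\Delta\le t\lesssim\Delta$. The hypotheses allow us to assume that $N_1$ and $Nh$ exceed any fixed power of $w$. Also $n'\ge n/2$, since $T\ge N_1\ge1$. Each of the finitely many events used below has probability at least $1-Ce^{-w}$.

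**Step 1: The design matrix.** Divide the window $[y_0-h,y_0+h]$ into $2(s+1)$ equal intervals. Let $A$ be one of them, with mass $m(A)\asymp hm_0$, and let $n_A:=\sum_j\mathbf 1_A(Y_{j\Delta})$. Put $\theta:=4w/(n'm(A))\le1/2$.

We have $\theta m(A)/a_0\le Cw\Delta/N_1$, which is a small multiple of $\Delta$. Lemma 2 with $H=1\pm\theta\mathbf 1_A$ and $\tau=\Delta$ therefore gives
$$E(1+\theta)^{n_A}\le(1+2\theta m(A))^{n'}\le e^{8w},\qquad E(1-\theta)^{n_A}\le(1-\theta m(A)/2)^{n'}\le e^{-2w}.$$
By Markov's inequality, $n'm(A)/8\le n_A\le8n'm(A)$ with the required probability. This also justifies the description of the third radius in (3).

Lagrange interpolation at points chosen from alternate intervals now gives $\|\mathbf S^{-1}\|\le C/(Nh)$. Consequently, if a function is within $\varepsilon$ of a polynomial of degree at most $s$ on the window, its regression on $\mathbf g$ returns that polynomial's coefficients to within $C\varepsilon$.

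**Step 2: The regressions.** Suppose that $Y_{j\Delta}$ is in the window. By Lemma 1, the error $Y_{j\Delta+t_l}-u_{t_l}(Y_{j\Delta})$ has conditional $L^w$ norm at most $Cw^2\sqrt t/\bar\rho_0$.

For each $l$, split the indices $j$ into residue classes modulo $2\nu^2$. In each class, list the successive visits to the window and keep the first $CNh$. On the event of Step 1, no visit is lost. The retained errors, multiplied by $\mathbf g(Y_{j\Delta})$, are martingale differences. The Burkholder and Minkowski inequalities bound the $L^w$ norm of their sum by $Cw^3\sqrt{Nh}\sqrt t/\bar\rho_0$.

Sum over the classes and over $l$, and apply Markov's inequality. Note that
$$\sqrt t\,\bar\rho_0/\rho_0^2\lesssim(N/N_2)^{1/2},\qquad\sqrt t\,\bar\rho_0/\Delta\lesssim1+\sqrt\lambda.$$
With Theorem 1 and Taylor's formula, we obtain
$$|\hat u_i-u_t^{(i)}(y_0)|\le C\frac{\rho_0^2}{\bar\rho_0^2}\big\{h^{s+1-i}+w^C(N_2h^{2i+1})^{-1/2}\big\},\qquad|\hat D-D_t(y_0)|\le\frac{C\epsilon_\mu}{\bar\rho_0^2}.\tag{13}$$

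**Step 3: Truncation of $\xi$.** Put $\varsigma:=\sqrt t/\rho_0$ and $\varsigma_1:=\log(1+\varsigma)\le\min(\varsigma,\sqrt\varsigma)$. Let $J_l:=|Y_{t_l}-Y_0|$. For $y$ in the window, say $y\ge0$, let $\mathcal C_l$ be the event that $y$ lies between $Y_0$ and $Y_{t_l}$. By reversibility,
$$E[J_l^\alpha;\mathcal C_l]=2\int_0^\infty m(y+r)A(r)dr,\qquad A(r):=E[J_l^\alpha;Y_{t_l}\le y\mid Y_0=y+r].$$
For $r\le1$, Lemma 1 with exponents $\alpha$ and $\alpha+2$ gives $A(r)\le(C\alpha^2\varsigma_1)^\alpha\min(1,\varsigma^2/r^2)$. For $r>1$, monotonicity gives $A(r)\le r^\alpha A(1)$. Hence
$$E[J_l^\alpha;\mathcal C_l]\le(C\alpha^3\varsigma_1)^\alpha\min(1,\varsigma)m_0.\tag{14}$$

Let $\ell:=w^4\varsigma$, and define $\xi^\circ$ by deleting from $\xi$ the terms with $J_l>\ell$. Use (14) with $\alpha=w$, together with $\varsigma_1^2/\varsigma\le\min(1,\varsigma)$ and $\min(1,\varsigma)^2\asymp t/\bar\rho_0^2$. This gives
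$$E|\xi(y)-\xi^\circ(y)|\le Cw^7(C/w)^wm_0\bar\rho_0^{-2}\le Ce^{-2w}m_0\bar\rho_0^{-2}.$$
By Markov's inequality, replacing $\xi_j$ with $\xi_j^\circ$ changes $\hat R$ by at most $Ce^{-w}\bar\rho_0^{-2}$. By Theorem 1(ii), $R^\circ:=E\xi^\circ/m$ is within $Ce^{-\nu}\bar\rho_0^{-2}$ of $R_t$ on the window.

**Step 4: Moment bounds for the centered statistic.** Let $g$ be a component of $\mathbf g$. Put $\Lambda_0:=\varsigma\min(1,\varsigma)/t\asymp(1+\varsigma)\bar\rho_0^{-2}$ and
$$G:=\Lambda_0^{-1}\Big\{\int g\xi^\circ\,dy-g(Y_0)R^\circ(Y_0)\Big\},\qquad\Psi(z):=E[G;Y_0\le z].$$
Then $EG=0$. We have $|\xi^\circ(y)|\lesssim(\ell/t)\mathbf 1\{|y-Y_0|\le\ell\}$, and (14) with $\alpha=1$ gives $E|\xi^\circ(y)|\lesssim\Lambda_0m_0$. Therefore
$$|G|\lesssim1,\qquad EG^2\lesssim E|G|\lesssim hm_0,\qquad|\Psi|\lesssim m.$$
Furthermore,
$$\Lambda_0\Psi(z)=\int g(y)\,E\big[\xi^\circ(y)(\mathbf 1\{Y_0\le z\}-\mathbf 1\{y\le z\})\big]dy,$$
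and only $|y-z|\le\ell$ contributes. Hence $|\Psi|\lesssim\min(h,\ell)m_0$.

Define $Q(z):=E[G^2\mid Y_0=z]+\Psi(z)^2/\{t\,a(z)m(z)\}$. We claim that
$$\int Qm\lesssim hm_0,\qquad\int Qm/a\lesssim h\rho_0^2+\Delta.\tag{15}$$

If $\ell\le1$, then $Q$ vanishes outside $|z-y_0|\le h+\ell$, and
$$\int\frac{\Psi^2}{ta}\lesssim(h+\ell)\min(h,\ell)^2\,\frac{m_0}{\ell^2}\le2hm_0.$$
Both bounds in (15) follow, since $a\asymp a_0$ on the support of $Q$.

If $\ell>1$, then $\rho_0^2\lesssim\Delta$. The first bound follows from $\Psi^2\lesssim hm_0\min(m_0,m)$ and $\int\min(m_0,m)/a\le C\rho_0^2$. For the second, use $1/a\le C/a_0$ on $|z|\le|y_0|$. On the complement, $Q\lesssim1$ and $\int m/a\le C\rho_0^2$. This proves (15).

**Step 5: Concentration.** Let $\theta:=\pm(Nh)^{-1/2}$ and $H(z):=E[e^{\theta G}\mid Y_0=z]$. Since $|\theta G|\le1$, we have $e^{\theta G}\le1+\theta G+\theta^2G^2$. Integration by parts gives
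$$\theta\int E[G\mid Y_0=z]\phi^2m=-2\theta\int\Psi\phi\phi'\le t\mathcal E(\phi)+\theta^2\int\frac{\Psi^2\phi^2}{ta}.$$
By (15), $\theta^2\int Qm/a\lesssim\Delta\{N_1^{-1}+(Nh)^{-1}\}$, which is a small multiple of $t$. Lemma 2(i) now gives
$$\int H\phi^2m\le\|\phi\|^2+t\mathcal E(\phi)+\theta^2\int Q\phi^2m\le\Big(1+2\theta^2\int Qm\Big)\big(\|\phi\|^2+2t\mathcal E(\phi)\big).$$

Let $G_j$ be the time shift of $G$ by $j\Delta$. Over a residue class modulo $2\nu^2$, the product of the factors $e^{\theta G_j}/H(Y_{j\Delta})$ has mean one by the Markov property. The Cauchy-Schwarz inequality and Lemma 2(ii) with $\tau=2t$ give
$$\log E\exp\Big(\frac\theta2\sum_{\rm class}G_j\Big)\le n\theta^2\int Qm\lesssim1.$$
Chernoff's bound and a union over the classes yield $|\sum_jG_j|\lesssim\sqrt{Nh}$.

Since $1+\varsigma\lesssim1+\lambda^{-1/2}$ and $N\lambda\ge N_2$, Steps 1 and 3 and the smoothness of $R_t$ give
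$$|\hat R-R_t(y_0)|\le C\epsilon_\sigma\bar\rho_0^{-2}.\tag{16}$$
Finally, $\hat u_1\ge u_t'(y_0)/2$ because $\epsilon_\sigma\le c$. Insert (13) and (16) into (6) and (5), using Theorem 1(i) and $\epsilon_\sigma\le2\epsilon_\mu$. This proves the theorem. □

### 7.3 Proof of the Lower Bounds: Theorem 3

As the base model, take $v=\zeta'^{-2}$ and $m\propto(\cos\zeta)^{\delta-1}\zeta'$. It belongs to $\Theta$ for large $M$, because $\zeta'/\cos\zeta\asymp1$ has bounded derivatives of all orders.

In this model $\zeta(Y)$ is a Jacobi diffusion. With $\vartheta:=\zeta(y)+\pi/2$ and $\vartheta':=\zeta(z)+\pi/2$, Nowak, Sjögren and Szarek (2021) prove that, for $t\le1$,
$$q_t(y,z)\asymp t^{-1/2}\big\{(t+\vartheta\vartheta')(t+(\pi-\vartheta)(\pi-\vartheta'))\big\}^{-(\delta-1)/2}e^{-d^2/(4t)}.$$
Absorbing powers of $1+d/\sqrt t$ into the exponential, we obtain
$$1/q_\Delta(y,z)\le CV_\Delta(z)e^{d^2/(3\Delta)}.\tag{17}$$

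Fix $y_0\ge0$, $h\le1$, and a smooth function $\chi$ supported in $(-1,1)$. Let $\varepsilon:=\varepsilon_0h^s$ with $\varepsilon_0$ small. Keep $m$ fixed, and replace $a$ by $\tilde a$, where
$$1/\tilde a=1/a-\Xi',\qquad\Xi(y):=\varepsilon h\,a(y_0)^{-1}\chi((y-y_0)/h).$$
The new model belongs to $\Theta$ for $M\ge M_0$, and it satisfies $\tilde v\zeta'^2\le9/8$.

**Lemma 3.** *With $N$ and $N_2$ evaluated at $\sinh y_0$,*
$$n\iint\frac{(\tilde q_\Delta-q_\Delta)^2}{q_\Delta}\,m(y)m(z)\,dy\,dz\le C\varepsilon^2\min(Nh,N_2h^3).$$

*Proof.* With $\tau:=\Delta/2$,
$$\tilde P_\Delta-P_\Delta=(\tilde P_\tau-P_\tau)P_\tau+\tilde P_\tau(\tilde P_\tau-P_\tau).$$
We bound the kernel $\Phi$ of the first term. The adjoint of the second is treated identically after exchanging the two models, still using (17) for the symmetric denominator.

**Pointwise bounds.** Fix $z$. For $r\in[\tau,\Delta]$, put
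$$U_r:=q_r(\cdot,z),\qquad F_r:=aU_r',\qquad\Gamma_r^*(y):=V_\Delta(z)^{-1}e^{-d^2/(5r)},\qquad\omega_r(y):=e^{d^2/(3r)}.$$
In both models, (10) holds with $C_0=4.75$. Thus, for $j\le2$, the bound $|\partial_r^jU_r|\le C\Delta^{-j}\Gamma_r^*(y)$ holds at all points within $d$-distance $O(\sqrt\Delta)$ of $y$. On the window $|y-y_0|\le h$, it follows that for $j=0,1$,
$$\Delta^j|\partial_r^jF_r'|\le Ca\lambda\Gamma_r^*,\qquad\Delta^j|\partial_r^jF_r|\le Ca\min(\sqrt\lambda,\lambda)\Gamma_r^*.\tag{18}$$
The first bound comes from $F_r'=m\partial_rU_r$. For $\lambda\le1$, the second follows from (8). For $\lambda>1$, apply the mean value theorem to $\partial_r^jU_r$ on an interval of length $\lambda^{-1/2}$, and then integrate $\partial_r^jF_r'$.

**A weighted energy estimate.** We use a Gaussian weight as in Aronson (1967), together with a corrector $Z_r$ to be chosen. Put
$$\phi_r:=\tilde P_{r-\tau}U_\tau-U_r+Z_r,\qquad S_r:=\Xi'F_r-Z_r'.$$
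Then $\phi_\tau=Z_\tau$ and $\Phi(\cdot,z)=\phi_\Delta-Z_\Delta$. Since $(\tilde a-a)U_r'=\tilde a\Xi'F_r$, we have, in the weak sense on the form domain,
$$m\partial_r\phi=\{\tilde a(\phi'+S)\}'+m\partial_rZ.$$

Test this equation against $2\phi\omega$. With $k:=\phi\omega'/\omega$,
$$-2(\phi'+S)(\phi'+k)\le\tfrac12(S-k)^2\le\tfrac23k^2+2S^2.$$
The bound $\tilde v\zeta'^2\le9/8$ gives $\frac23\tilde ak^2\omega\le-m\phi^2\partial_r\omega$. Therefore
$$\frac d{dr}\int\phi^2\omega m\le\int\big\{\Delta^{-1}\phi^2+\Delta(\partial_rZ)^2+2\tilde vS^2\big\}\omega m.$$
Gronwall's inequality yields
$$\int\Phi(\cdot,z)^2\omega_\Delta m\le C\sup_r\int\mathcal Q_r\omega_rm,\qquad\mathcal Q_r:=Z_r^2+\Delta^2(\partial_rZ_r)^2+\Delta vS_r^2.\tag{19}$$

**Choice of the corrector.** On the window, $\Delta v\asymp1/\lambda$. We apply (18) to three choices.

(a) If $Z=0$, then $\mathcal Q\le C\varepsilon^2(\Gamma^*)^2$ on the window, and $\mathcal Q=0$ elsewhere.

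(b) If $Z=\Xi F$, then $S=-\Xi F'$. Hence $\mathcal Q\le C\varepsilon^2h^2\lambda(\Gamma^*)^2$ on the window, and $\mathcal Q=0$ elsewhere.

(c) If $\lambda\le1$, take $Z=\int_{-\infty}^y\Xi'F=\Xi F-\int_{-\infty}^y\Xi F'$, so that $S=0$. Then $\mathcal Q=0$ to the left of the window, and $\mathcal Q\le C\varepsilon^2h^2\lambda^2(\Gamma^*)^2$ on it. To its right, $\mathcal Q\le C\varepsilon^2h^4\lambda^2(\Gamma^*)^2$. Here we use that $[y_0-h,\infty)$ has $d$-diameter $O(\sqrt\Delta)$.

The window has mass $O(hm(y_0))$, and the half-line to its right has mass $O(m(y_0))$. Also,
$$V_\Delta(z)(\Gamma_r^*)^2\omega_r\le V_\Delta(z)^{-1}e^{-d^2/(15\Delta)},$$
whose integral against $m(z)dz$ is bounded by doubling. Multiply (19) by $V_\Delta(z)m(z)$, integrate in $z$, and use (17). The best of the three choices gives
$$\iint\frac{\Phi^2}{q_\Delta}\,m\,m\le C\varepsilon^2h\,m(y_0)\min\{1,h^2\lambda,h^2\lambda^2\}.$$
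Multiplying by $n$ proves the lemma. □

*Proof of Theorem 3.* If two laws have Kullback-Leibler divergence at most $C$, every test errs under one of them with probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2).

The two models above have the same invariant law. By the Markov property, the divergence between their sample laws is at most the quantity in Lemma 3. It is therefore bounded if $h\le N^{-1/(2s+1)}$ or $h\le N_2^{-1/(2s+3)}$. Take the largest such $h\le1$.

If $\chi'(0)=1$, the models differ by at least $ch^s$ in $\mathcal L_\sigma$ at $\sinh y_0$. This proves the bound with $r_\sigma$. If instead $\chi'(0)=0$ and $\chi''(0)=1$, then $\tilde v(y_0)=v(y_0)$ and $\tilde b(y_0)-b(y_0)=v(y_0)\varepsilon/h$. By (5), this gives the $N_2$ term of $r_\mu$.

For the $N_1$ term, multiply both $m$ and $a$ in the base model by $\exp\{\varepsilon\chi((y-y_0)/h)\}$, with $\chi'(0)=1$, and renormalize. This preserves $v$ and changes $b(y_0)$ by $v(y_0)\varepsilon/h$. By Girsanov's theorem, even the continuous records have divergence at most $C+CN_1\varepsilon^2/h$. Take $h=\min\{1,N_1^{-1/(2s-1)}\}$.

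For the last assertion, let $y_0\ge2$. Replace $(m,a)$ by $(kme^{\chi(\cdot-y_0)},ka)$, where $\chi(0)=1$ and $k\asymp1$ is the normalizing constant. This divides $v(y_0)$ by $e$ and leaves the coefficients unchanged below $y_0-1$. On the event $\mathcal A$ that $Y$ stays below $y_0-1$ during $[0,T]$, the two laws are proportional with ratio $k$.

Let $P^\circ$ be the semigroup killed at $y_0-1$. Let $\phi$ equal one up to $y_0-2$ and decrease linearly to zero at $y_0-1$. The spectral theorem and Jensen's inequality give
$$\Pr(\mathcal A)\ge\int\phi\,(P_T^\circ\phi)\,m\ge\|\phi\|^2\exp\{-T\mathcal E(\phi)/\|\phi\|^2\}\ge ce^{-CN_1}.$$
The two error probabilities of any test sum to at least $\min(1,k)\Pr(\mathcal A)$, which completes the proof. □

### 7.4 Proofs of Uniform Results: Theorems 4-5 and Proposition 1

Put
$$N_*(x):=\min(N,N_1,N_2)=\min\{T\langle x\rangle^{p-\kappa},\ T\Delta^{-3}\langle x\rangle^{-\kappa-2p}\}.$$
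For $\langle x\rangle\le x_n^*$, we have $N_*(x)\ge(x_n^*/\langle x\rangle)^{\kappa-p}$. Since $|v'|+|b'|\le C\rho^{-2}$, passing from the grid to all points multiplies the error bounds by a constant and adds $O(\eta)$.

*Proof of Theorem 4.* (i) First fix a large $\nu$ and small $h,\eta$. At each grid point needed for $|x|\le c_n$, apply Theorem 2 with $w=\log N_*$. Its conditions hold for large $n$, because $\Delta\to0$ and $N_*\to\infty$ uniformly over these points.

The failure probabilities are dominated by a geometric series with sum $O(\eta^{-1}(c_n/x_n^*)^{\kappa-p})=o(1)$. Off the exceptional event, both losses are at most $C(h+e^{-\nu}+\eta)+o(1)$. A diagonal choice of $(\nu,h,\eta)$ proves (i).

(ii) Along a subsequence, $x_n:=\varepsilon_1x_n^*\le c_n$ for some $\varepsilon_1>0$. Then $x_n\to\infty$, and along a further subsequence either $N_2(x_n)$ or $N_1(x_n)$ is bounded. In the first case, $r_\mu(x_n)$ and $r_\sigma(x_n)$ are bounded away from zero. In the second, $r_\mu(x_n)$ is bounded away from zero, and the last assertion of Theorem 3 applies to $\sigma^2$. Theorem 3 gives (ii) in both cases. □

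*Proof of Theorem 5.* Take $w=3\log n$. On $I_n$, we have $N_*\ge(\log n)^{C_1(\kappa-p)}$ and $r_\mu,r_\sigma\le2N_*^{-1/7}$. Both rates are also at least $n^{-1/2}$, so $e^{-\nu}$ and $\eta$ are negligible.

The two bandwidths give $\epsilon_\sigma\le Cw^Cr_\sigma$ and $\epsilon_\sigma\le2\epsilon_\mu\le Cw^Cr_\mu$, respectively. Thus Theorem 2 applies if $C_1$ is large. There are $O(n\log n)$ relevant grid points, so a union bound proves both claims on $I_n$.

Outside $I_n$, the losses of the zero estimators are bounded, and $\min(N_1,N_2)\le(\log n)^C$. Hence $r_\mu\ge(\log n)^{-C}$ there. If $N_0\ge1$, then $x_n^*=(T/\Delta^3)^{1/(\kappa+2p)}$, so $N_2\le(\log n)^C$ outside $I_n$. In that case $r_\sigma\ge(\log n)^{-C}$ as well. □

*Proof of Proposition 1.* By (10), the probability that $Y_{j\Delta}\ge1$ and $Y_{(j+1)\Delta}\le0$ for some $j<n$ is at most $Cne^{-c/\Delta}$, which tends to zero. Otherwise, for large $n$, every increment receiving positive weight in (2) is at least $-2x_n$. The normalized weights sum to at most one, so $\tilde\mu(x_n)\ge-2x_n/\Delta$. □
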